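# Non-asymptotic Minimax Bounds for Combining Dependency Structures in Multimodal Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The joint distribution of several modalities and a label can be estimated by combining the empirical distribution with an estimator that treats the modalities as independent given the label. Earlier work optimizes the combining coefficient for two modalities under the expected $\chi^2$ loss. We ask what the best of all estimators achieves, for any number of discrete modalities and an unknown label distribution. Let $D$ be the size of the joint alphabet, $d$ the total size of the modality–label tables, and $\rho$ a known bound on the $\chi^2$-divergence between the true distribution and its conditionally independent version. For $n\ge 2d$ samples, we prove that the minimax loss has order $d/n+D\rho/(D+n\rho)$, with absolute constants. It equals $(1+o(1))D\rho/(D+n\rho)$ when $d$ is negligible compared with $n$, $n\rho$ and $D$. These bounds are attained by a combination whose structured component is the square root of a U-statistic. In contrast, for all $\rho>0$ and $n\ge2$, the earlier combination has worst-case loss $(D-1)/n$ even with its oracle coefficient. The sharp constant extends to decomposable dependency structures whose tables are sufficiently small.**

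## I. Introduction

Multimodal learning draws on several kinds of data, such as text, audio and images, to infer a common label [1]. The joint alphabet grows exponentially with the number of modalities, so the training samples are often too few to learn the joint distribution entry by entry. Assuming that the modalities are independent given the label removes most of the parameters, at the price of a bias. Peng, Wang and Huang [2] studied this trade-off by a minimax approach, in a particular sample-size regime and near the conditional structure. Wang, Shi, Liang, Tong and Huang [3] then considered every sample size. For two modalities and a known label distribution, their Theorem 3 expresses the expected $\chi^2$ loss of a linear combination of two plug-in estimators and gives the best coefficient.

That theorem leaves two issues open. It compares only the members of a one-parameter family, so it does not say whether another estimator is better. Also, besides the sample size, the alphabet sizes and the fitness of the structure, its loss involves a term $V$ built from unweighted sums of conditional divergences. The fitness does not control these sums.

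In this work, we address both issues for any number of modalities. We replace the plug-in structured estimator by a discounted one, whose loss is bounded through the sample size, the alphabet sizes and the fitness alone (Theorem 3). We then prove lower bounds that hold for all estimators (Theorem 4). In the notation of the abstract, the new combination is minimax up to an absolute factor when $n\ge2d$, and up to a factor $1+o(1)$ when $d\ll\min\{n,n\rho,D\}$ (Corollary 5). The change of estimator is necessary: in the worst case, the plug-in combination gains nothing over the empirical distribution (Proposition 6). Finally, we extend the analysis to decomposable structures (Theorem 7).

Shrinking cell frequencies toward a simpler table is a classical idea [4], and the empirical distribution is minimax under our loss when no structure is assumed [5]. Our sharp constant is of the type discovered by Pinsker [6], and our lower bound follows his strategy of using a product prior that concentrates on the parameter set. Constrained Poisson means under the corresponding loss were studied in [7]. The closest recent results [8], [9] give minimax orders in $\ell_2$ and Kullback–Leibler balls for certain centers, such as the uniform distribution. Their center is known or is learned from a separate sample, whereas ours is a function of the unknown distribution. Structured distributions are learned in $\chi^2$-divergence in [10], [11], with the estimate rather than the truth in the denominator. Our construction uses U-statistics [12] and resembles absolute discounting in language modeling [13].

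## II. Problem Formulation and Analysis

### A. Testing Loss and Minimax Loss

Let $Z=(X_1,\dots,X_k,Y)$ consist of $k\ge2$ modalities and a label, with alphabet sizes $d_j\triangleq|\mathcal X_j|\ge2$ and $|\mathcal Y|\ge2$. We observe i.i.d. samples $Z^{(1)},\dots,Z^{(n)}$ from an unknown distribution $P$ with positive entries. Write

$$D\triangleq|\mathcal Y|\prod_{j=1}^k d_j,\qquad d\triangleq|\mathcal Y|\sum_{j=1}^k d_j,\qquad P^{(\mathrm M)}(z)\triangleq P_Y(y)\prod_{j=1}^kP_{X_j|Y}(x_j|y).$$

The empirical distribution is $\hat P$, and $\hat P^{(\mathrm M)}$ is obtained from it by the same formula, with $0/0=0$. As in [3], the divergence of a distribution $Q$ from $P$ is

$$\chi^2(P,Q)\triangleq\sum_z\frac{(Q(z)-P(z))^2}{P(z)}=\sum_z\frac{Q(z)^2}{P(z)}-1 .$$

**Definition 1.** *The fitness of the conditional structure is $\Delta(P)\triangleq\chi^2(P,P^{(\mathrm M)})$. For $\rho\ge0$, the minimax testing loss is*

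$$R_n(\rho)\triangleq\inf_{Q}\ \sup_{P:\,\Delta(P)\le\rho}\mathbb E\big[\chi^2(P,Q)\big],$$

*where $Q$ ranges over all maps from the samples to probability distributions.*

### B. Discounted Combined Estimator

The loss depends on the second moment of each estimated entry. We therefore estimate the *square* of $P^{(\mathrm M)}(z)$ without upward bias and then take a square root. Let $(a)_r\triangleq a(a-1)\cdots(a-r+1)$, and let $n_y$ be the number of samples with label $y$.

**Definition 2.** *For $z=(x_1,\dots,x_k,y)$, let $M(z)$ count the tuples $(i_1,i_1',\dots,i_k,i_k')$ of $2k$ distinct indices such that, for each $j$, samples $i_j$ and $i_j'$ both have label $y$ and $j$-th modality $x_j$. Put $U(z)\triangleq M(z)/(n_y)_{2k}$ if $n_y\ge2k$, and $U(z)\triangleq0$ otherwise. For $n>d$ and $\alpha\in[0,1]$, define*

$$T(z)\triangleq\frac{\sqrt{(n_y)_2\,U(z)}}{n},\qquad \tilde P_\alpha\triangleq(1-\alpha)\hat P+\alpha\,\frac{T}{\sum_zT(z)} .\tag{1}$$

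We will show that the denominator in (1) is always positive. For two modalities, let $N_1,N_2,N$ be the counts of $(x_1,y)$, $(x_2,y)$ and $z$. Inclusion–exclusion then gives the closed form

$$M(z)=(N_1)_2(N_2)_2-4N(N_1-1)(N_2-1)+2(N)_2 .$$

**Theorem 3.** *For every $P$, every $n>d$ and every $\alpha\in[0,1]$,*

$$1+\mathbb E\big[\chi^2(P,\tilde P_\alpha)\big]\le\Big(1-\frac dn\Big)^{-2}\Big[1+(1-\alpha)^2\,\frac{D-1}{n}+\alpha^2\Delta(P)\Big].\tag{2}$$

*In particular, if $\Delta(P)\le\rho$, the coefficient $\alpha_\rho\triangleq D/(D+n\rho)$ gives*

$$\mathbb E\big[\chi^2(P,\tilde P_{\alpha_\rho})\big]\le\frac{1+\psi}{(1-d/n)^2}-1,\qquad\text{where }\ \psi\triangleq\frac{D\rho}{D+n\rho}.\tag{3}$$

The bracket in (2) is a bias–variance trade-off, and the prefactor is the cost of learning the structured model. No lower bound on the probabilities of the symbols or labels is needed.

### C. Optimality among All Estimators

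Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Theorem 4.** *For all $k\ge2$, all alphabet sizes, all $n\ge1$ and all $\rho\ge0$,*

$$R_n(\rho)\ge\max\Big\{\frac{d-k|\mathcal Y|}{n},\ \Big(1-C\Big(\frac dD\Big)^{1/30}\Big)\psi\Big\}.\tag{4}$$

We have not optimized the exponent $1/30$. Since $d-k|\mathcal Y|\ge d/2$, no estimator has worst-case loss below $1/4$ when $n<2d$. For larger $n$, the two theorems match.

**Corollary 5.** *If $n\ge2d$, then for all $\rho\ge0$,*

$$c\Big(\frac dn+\psi\Big)\le R_n(\rho)\le6\Big(\frac dn+\psi\Big).$$

*Along any sequence of problems with $d/\min\{n,n\rho,D\}\to0$,*

$$R_n(\rho)=(1+o(1))\,\frac{D\rho}{D+n\rho}.$$

*The estimator $\tilde P_{\alpha_\rho}$ attains the upper bound in both statements.*

The number of modalities may grow along the sequence, and $n$ may be far smaller than $D$. The next result shows that the combination of [3] does not share this optimality, even if its coefficient depends on $P$.

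**Proposition 6.** *For all $k\ge2$, all $n\ge2$ and all $\rho>0$,*

$$\sup_{P:\,\Delta(P)\le\rho}\ \min_{\alpha\in[0,1]}\mathbb E\Big[\chi^2\big(P,(1-\alpha)\hat P+\alpha\hat P^{(\mathrm M)}\big)\Big]=\frac{D-1}{n}.$$

*The same holds if the factor $\hat P_Y$ in $\hat P^{(\mathrm M)}$ is replaced by the true $P_Y$.*

This is a worst-case comparison, driven by rare symbols. We do not claim that (1) is better at every individual $P$. Two special cases illustrate the results.

*Case 1*: Suppose the structure is nearly correct, with $0<\rho\le d/n$ and $n\ge2d$. Then (3) is at most $10d/n$, while the plug-in combination has worst-case loss $(D-1)/n$. The gain has order $D/d$. This is of order $q$ for two modalities of size $q$, and of order $2^k/k$ for $k$ binary modalities.

*Case 2*: Suppose $d\ll\min\{n,n\rho,D\}$. For $n\ll D/\rho$, the minimax loss is asymptotic to $\rho$, so no estimator removes a fixed fraction of the structural bias in the worst case. For $n\gg D/\rho$, it is asymptotic to $D/n$, and the structure no longer helps. Corollary 5 describes the whole transition between these regimes.

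## III. Extension to Decomposable Dependency Structures

In this section, we allow the structure to retain some dependencies between modalities. Write $Z=(V_1,\dots,V_m)$ with $m\ge2$ and alphabet sizes $q_j\ge2$. For a set $F$ of coordinates, let $D_F\triangleq\prod_{j\in F}q_j$, let $P_F(z)$ be the marginal probability of $z_F$, and let $N_F(z)$ count the samples that agree with $z$ on $F$. The full alphabet size is still denoted by $D$.

A *decomposable structure* $\mathcal G$ consists of parent sets $\pi_j\subseteq\{1,\dots,j-1\}$ such that, with $F_j\triangleq\pi_j\cup\{j\}$, each nonempty $\pi_j$ lies in some $F_l$ with $l<j$ [14]. Examples include Markov chains, trees, and trees augmented by a common label. Define

$$P^{(\mathcal G)}\triangleq\prod_{j=1}^m\frac{P_{F_j}}{P_{\pi_j}},\qquad d_{\mathcal G}\triangleq\sum_{j=1}^mD_{\pi_j}(q_j+4m),\qquad \omega\triangleq m^2\max_j\sqrt{\frac{D_{F_j}}{D}} .$$

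Let $\Delta_{\mathcal G}$ and $R_n^{\mathcal G}$ be as in Definition 1, with $P^{(\mathcal G)}$ in place of $P^{(\mathrm M)}$. Let $M^{\mathcal G}(z)$ count the tuples $(i_1,i_1',\dots,i_m,i_m')$ of distinct indices such that samples $i_j$ and $i_j'$ agree with $z$ on $F_j$ for every $j$. Set

$$T^{\mathcal G}(z)\triangleq\frac{\sqrt{M^{\mathcal G}(z)}}{\prod_{j=1}^m\big(N_{\pi_j}(z)+2m\big)} .$$

**Theorem 7.** *Let $\mathcal G$ be decomposable.*

*(i) If $n>d_{\mathcal G}$, then (2) and (3) hold with $T^{\mathcal G},d_{\mathcal G},\Delta_{\mathcal G}$ in place of $T,d,\Delta$.*

*(ii) For all $n\ge1$ and $\rho\ge0$, we have $R_n^{\mathcal G}(\rho)\ge(1-C\omega^{1/10})\psi$.*

*Consequently, $R_n^{\mathcal G}(\rho)=(1+o(1))\psi$ whenever $\omega\to0$ and $d_{\mathcal G}/\min\{n,n\rho\}\to0$.*

## IV. Proofs

### A. Proof of Theorem 3

Both upper bounds rest on the following lemma.

**Lemma 8.** *Let $P^\circ$ be a distribution and $0\le d'<n$. Suppose that $T\ge0$ is a symmetric function of the samples satisfying*

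*(a) $\mathbb E[T(z)^2]\le P^\circ(z)^2$ for all $z$;*

*(b) $\sum_zT(z)\ge1-d'/n$ for every dataset;*

*(c) $\sum_z\mathbb E[T(z)\mid Z^{(1)}=z]\le1+d'/n$.*

*Then the combination in (1) satisfies (2), with $d'$ and $\chi^2(P,P^\circ)$ in place of $d$ and $\Delta(P)$.*

*Proof.* Put $\kappa=(1-d'/n)^{-1}$. By (b), $\tilde P_\alpha\le\kappa[(1-\alpha)\hat P+\alpha T]$ when the first term is also multiplied by $\kappa\ge1$. More precisely, $\check P\triangleq T/\sum_zT(z)$ satisfies $\check P\le\kappa T$. By symmetry, $\mathbb E[\hat P(z)T(z)]=P(z)\,\mathbb E[T(z)\mid Z^{(1)}=z]$. Hence

$$\mathbb E\sum_z\frac{\hat P^2}{P}=1+\frac{D-1}{n},\qquad \mathbb E\sum_z\frac{\hat P\check P}{P}\le\kappa\Big(1+\frac{d'}n\Big)\le\kappa^2,\qquad \mathbb E\sum_z\frac{\check P^2}{P}\le\kappa^2\big(1+\chi^2(P,P^\circ)\big).$$

Add these with weights $(1-\alpha)^2$, $2\alpha(1-\alpha)$ and $\alpha^2$, which sum to one. ∎

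We verify the conditions with $P^\circ=P^{(\mathrm M)}$ and $d'=d$. Write $p_j=P_{X_j|Y}(x_j|y)$.

*Condition (a).* Given all labels, $U(z)$ has mean $\prod_jp_j^2$ if $n_y\ge2k$, and it vanishes otherwise. Moreover, $\mathbb E[(n_y)_2]\le n^2P_Y(y)^2$.

*Condition (b).* Let $s_j=d_1+\dots+d_j\ge2j$. It suffices to prove $\sum_xT(x,y)\ge(n_y-s_k)/n$ for each $y$, so we may assume $n_y>s_k$. Let $M_j(x_1,\dots,x_j)$ be the count of Definition 2 for the first $j$ modalities, with $M_0=1$. Put

$$a_j=\sum_{x_1,\dots,x_j}\sqrt{M_j/(n_y)_{2j}} .$$

Fix a prefix $(x_1,\dots,x_{j-1})$ with $M_{j-1}>0$. Each tuple $\sigma$ counted by $M_{j-1}$ leaves $n'=n_y-2(j-1)$ samples of label $y$ unused. Let $N^\sigma(x_j)$ of them have $j$-th modality $x_j$. Then $M_j=\sum_\sigma(N^\sigma(x_j))_2$. By concavity and $\sqrt{(N)_2}\ge N-1$,

$$\sum_{x_j}\sqrt{\frac{M_j}{M_{j-1}}}\ \ge\ \frac1{M_{j-1}}\sum_\sigma\sum_{x_j}\big(N^\sigma(x_j)-1\big)=n'-d_j .\tag{5}$$

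Thus $a_j\ge a_{j-1}(n'-d_j)/\sqrt{(n')_2}$. For $j=1$, this reads $\sqrt{(n_y)_2}\,a_1\ge n_y-s_1$. For $j\ge2$, the bound $n'\ge n_y-s_{j-1}$ gives

$$\frac{a_j}{a_{j-1}}\ge1-\frac{d_j}{n'}\ge\frac{n_y-s_j}{n_y-s_{j-1}} .$$

The product telescopes, so $\sum_xT(x,y)=\sqrt{(n_y)_2}\,a_k/n\ge(n_y-s_k)/n$.

*Condition (c).* Condition on $Z^{(1)}=z$ and on all labels, and suppose $n_y\ge2k$. For each $j$, a fraction $2/n_y$ of the tuples of distinct indices with label $y$ contain index $1$ in their $j$-th pair. The conditional mean of $U(z)$ is therefore

$$\Big(\prod_jp_j^2\Big)\Big[1+\frac2{n_y}\sum_j\Big(\frac1{p_j}-1\Big)\Big].$$

By Jensen's inequality and $\sqrt{1+2u}\le1+u$, the conditional mean of $T(z)$ is at most

$$\frac1n\Big(\prod_jp_j\Big)\Big[n_y+\sum_j\Big(\frac1{p_j}-1\Big)\Big].$$

This bound also holds when $n_y<2k$, since then $T(z)=0$. Now use $\mathbb E[n_y\mid Z^{(1)}=z]=1+(n-1)P_Y(y)$ and sum over $z$. The result is $[\,n-1+|\mathcal Y|(1+s_k-k)\,]/n\le1+d/n$.

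Lemma 8 yields (2). Inequality (3) follows from $(1-\alpha_\rho)^2D/n+\alpha_\rho^2\rho=\psi$. ∎

### B. Proof of Theorem 7(i)

We use a standard property of decomposable structures. For any distribution $P$, with $0/0=0$, the product $\prod_{l\le j}P_{F_l}/P_{\pi_l}$ is a distribution on the first $j$ coordinates whose marginals on $F_1,\dots,F_j$ are those of $P$. This follows by induction, because $\pi_j$ is empty or lies in an earlier $F_l$. We now check Lemma 8 with $P^\circ=P^{(\mathcal G)}$ and $d'=d_{\mathcal G}$.

*Condition (a).* For $N\sim\mathrm{Bin}(n-2m,p)$, the binomial theorem gives

$$\mathbb E\big[(N+2m)^{-2m}\big]\le\mathbb E\Big[\frac1{(N+1)\cdots(N+2m)}\Big]\le\frac1{(n)_{2m}\,p^{2m}} .$$

Fix a tuple $\sigma$ of $2m$ distinct indices, and let $I_\sigma$ indicate that $M^{\mathcal G}(z)$ counts it. Let $N_j'\le N_{\pi_j}(z)$ be the corresponding count among the samples outside $\sigma$. These counts are independent of $I_\sigma$, whose mean is $\prod_jP_{F_j}(z)^2$. Hölder's inequality then gives

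$$\mathbb E\Big[I_\sigma\prod_j(N_j'+2m)^{-2}\Big]\le\frac{P^{(\mathcal G)}(z)^2}{(n)_{2m}} .\tag{6}$$

Summing over $\sigma$ proves (a).

*Condition (c).* Condition on $Z^{(1)}=z$. If $\sigma$ avoids index $1$, the counts $N_j'$ can only increase, so (6) persists. If index $1$ is in the $j$-th pair, the left side of (6) is divided by $P_{F_j}(z)$. Hence

$$\mathbb E\big[T^{\mathcal G}(z)^2\mid Z^{(1)}=z\big]\le P^{(\mathcal G)}(z)^2\Big[1+\frac2n\sum_j\frac1{P_{F_j}(z)}\Big].$$

Apply Jensen's inequality as before and sum over $z$. By the marginal property, the sum is at most $1+\sum_jD_{F_j}/n\le1+d_{\mathcal G}/n$.

*Condition (b).* Define $T_j(z_1,\dots,z_j)$ like $T^{\mathcal G}$, using only the first $j$ pairs and the first $j$ factors of the denominator, with $T_0=1$. A tuple for the first $j-1$ pairs leaves unused at least $N_{\pi_j}-2m$ samples that agree with $z$ on $\pi_j$. The argument of (5) therefore gives

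$$\sum_{z_j}T_j\ge T_{j-1}\Big(1-\frac{q_j+4m}{N_{\pi_j}+2m}\Big).$$

Also $T_{j-1}\le\prod_{l<j}N_{F_l}/N_{\pi_l}$, and this product has marginal $N_{\pi_j}/n$ on $\pi_j$. Summing over $z_1,\dots,z_{j-1}$ shows that step $j$ loses mass at most $D_{\pi_j}(q_j+4m)/n$. This proves (b). ∎

### C. Proof of Theorem 7(ii)

Assume $\rho>0$ and put $\varepsilon=\omega^{1/10}$. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the bound is trivial for large $C$. Note that $m^4D_{F_j}/D\le\varepsilon^{20}$, and in particular $1/D\le\varepsilon^{20}$. Let $R$ denote the worst-case loss of an arbitrary estimator $Q$ over the class.

**Large loss: $\psi\ge1/\varepsilon$.** Here $\rho\ge1/\varepsilon$ and $n\le\varepsilon D$. Put $\theta=(1+\varepsilon)^3/(D\rho)\le1$ and $S=D-1+\theta$. For each cell $v$, let $P_v$ give mass $\theta/S$ to $v$ and $1/S$ to every other cell.

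The $j$-th conditional factor of $P_v^{(\mathcal G)}$ is at most $q_j^{-1}(1-D_{\pi_j}/D)^{-1}$, so $P_v^{(\mathcal G)}\le(1+\varepsilon)/D$. Hence

$$1+\Delta_{\mathcal G}(P_v)\le(1+\varepsilon)^2\Big(1+\frac1{D\theta}\Big)=(1+\varepsilon)^2+\frac{\rho}{1+\varepsilon}\le1+\rho .$$

For a sample sequence $u$, let $O_u$ be its set of observed cells, $Q_u$ the estimate, and $w_u=Q_u(O_u)$. If $v\notin O_u$, then $u$ has probability at least $D^{-n}$ under $P_v$. Averaging over $v$ and applying the Cauchy–Schwarz inequality,

$$\begin{aligned}1+R&\ge D^{-n}\sum_u\frac SD\sum_{v\notin O_u}\Big[\sum_{z\in O_u}Q_u(z)^2+\frac{Q_u(v)^2}{\theta}\Big]\\&\ge D^{-n}\sum_u\frac SD\Big[\frac{D-n}{n}\,w_u^2+\frac{(1-w_u)^2}{D\theta}\Big]\\&\ge(1-C\varepsilon)\min_w\Big[\frac Dn\,w^2+\rho(1-w)^2\Big]=(1-C\varepsilon)\psi .\end{aligned}$$

Since $1\le\varepsilon\psi$, the claim follows in this case.

**Moderate loss: $\psi<1/\varepsilon$.** Put $b=1/\rho$ and $\lambda=1/\psi=b+n/D>\varepsilon$. The minimax loss cannot increase when $b$ or $n$ increases. Replace $b$ by $\max\{b,\varepsilon\lambda\}$ and $n$ by $\max\{n,\lceil\varepsilon\lambda D\rceil\}$. This multiplies $\lambda$ by a factor in $[1,1+3\varepsilon]$. It therefore suffices to prove $R\ge(1-C\varepsilon)/\lambda$ under the conditions

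$$\lambda\ge\varepsilon,\qquad b\ge\varepsilon^2,\qquad\varepsilon^2D\le n\le2Db/\varepsilon .$$

*Step 1: The prior.* Let $\nu$ be the law of $\Gamma+\varepsilon b$, where $\Gamma$ is gamma distributed with shape $b$ and rate $1$. Its mean is $\beta=(1+\varepsilon)b$. Draw $W_z$ independently for all cells from the size-biased law $w\,\nu(dw)/\beta$, and set $P=W/\sum_zW_z$.

Equivalently, $W_z$ is $\Gamma+\varepsilon b$ plus an independent unit exponential variable that is included with probability $1/(1+\varepsilon)$. Thus

$$\mu\triangleq\mathbb E[W_z]=\beta+\frac1{1+\varepsilon}\ge\frac12,\qquad\mathbb E[1/W_z]=\frac1\beta,\qquad W_z\ge\varepsilon b\ge\frac{\varepsilon^3\mu}{3}.$$

This representation also gives $\log\mathbb E[e^{\tau(W_z-\mu)}]\le C\mu\tau^2$ for $|\tau|\le1/2$. Take $\tau=\pm1/(4\sqrt{r\mu})$. An average $\bar W$ of $r$ independent copies of $W_z/\mu$ then satisfies $\mathbb E\exp(\sqrt{r\mu}\,|\bar W-1|/4)\le C$, and hence

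$$\|\bar W-1\|_p\le\frac{Cp}{\sqrt{r\mu}},\qquad p\ge1.\tag{7}$$

Let $A_F(z)$ be the average of $W_{z'}/\mu$ over the cells $z'$ that agree with $z$ on $F$. Write $A=A_\emptyset$, so that $P=W/(D\mu A)$.

Given $W$, draw independent counts $K_z\sim\mathrm{Poisson}(tW_z)$, where $t=(1+\varepsilon)n/(D\mu)\le2/\varepsilon$. Arrange the resulting points in uniformly random order. If there are at least $n$ points, the first $n$ are i.i.d. from $P$, and we apply the estimator to them. Otherwise, let $Q$ be uniform. Define

$$\mathcal E=\Big\{|A-1|\le\varepsilon^2,\quad\sum_zK_z\ge n,\quad\Delta_{\mathcal G}(P)\le\rho\Big\}.$$

Then $R\ge\mathbb E[\chi^2(P,Q)\mathbb 1_{\mathcal E}]$.

*Step 2: $\Pr(\mathcal E^c)\le C\varepsilon^{11}$.* By (7) and Chebyshev's inequality, the first condition fails with probability at most $C/(\varepsilon^4D)$. When it holds, the total count has conditional mean $(1+\varepsilon)nA\in[(1+\varepsilon/2)n,\,2n]$. The second condition then fails with probability at most $C/(\varepsilon^2n)\le C/(\varepsilon^4D)$.

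For the third condition, let $P_0$ be the uniform distribution, and let $H$ be the average over cells of $h_z=(W_z-\mu)^2/(\mu W_z)$. Direct calculation gives

$$\chi^2(P,P_0)=AH-(A-1)^2,\qquad\mathbb E[h_z]=\frac\mu\beta-1=\frac{\rho}{(1+\varepsilon)^2}.$$

By (7) and $W_z\ge\varepsilon b$, we have $\mathbb E[h_z^2]\le C\rho^2/\varepsilon^2$. So $H\le\rho/(1+\varepsilon)$, except with probability $C/(\varepsilon^4D)$. Together with $A\le1+\varepsilon^2$, this implies

$$\sqrt{\chi^2(P,P_0)}\le(1-\varepsilon/4)\sqrt\rho .\tag{8}$$

Next, $DP^{(\mathcal G)}(z)=\prod_jA_{F_j}(z)/A_{\pi_j}(z)$. Each of these averages has at least $m^4\varepsilon^{-20}$ terms and is at least $\varepsilon^3/3$. By (7),

$$\|A_{F_j}(z)/A_{\pi_j}(z)-1\|_{2m}\le\frac{C\varepsilon^7}{m\sqrt\mu}.$$

Expanding the product and applying Hölder's inequality gives

$$\|DP^{(\mathcal G)}(z)-1\|_2\le\Big(1+\frac{C\varepsilon^7}{m\sqrt\mu}\Big)^m-1\le\frac{C\varepsilon^7}{\sqrt\mu}.$$

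On the event $A\le2$,

$$J\triangleq\sum_z\frac{(P^{(\mathcal G)}(z)-P_0(z))^2}{P(z)}\le\frac{2\mu\rho}{\varepsilon}\cdot\frac1D\sum_z\big(DP^{(\mathcal G)}(z)-1\big)^2 .$$

Hence $\mathbb E[J\,\mathbb 1\{A\le2\}]\le C\varepsilon^{13}\rho$. By Markov's inequality, $\sqrt J\le\varepsilon\sqrt\rho/4$ except with probability $C\varepsilon^{11}$. The triangle inequality with weights $1/P$, together with (8), then gives $\Delta_{\mathcal G}(P)\le\rho$. Since $1/(\varepsilon^4D)\le\varepsilon^{16}$, Step 2 is complete.

*Step 3: One cell.* Fix $z$. Let $\mathbb E_z$ and $\Pr_z$ refer to the experiment in which $W_z$ has law $\nu$ and everything else is generated as before. Then $\mathbb E[f/W_z]=\mathbb E_z[f]/\beta$ for nonnegative $f$. Let $\mathcal F$ be the $\sigma$-field of the ordered points.

In this experiment, $K_z$ is the sum of a $\mathrm{Poisson}(t\Gamma)$ count and independent $\mathrm{Poisson}(t\varepsilon b)$ noise. Revealing the two summands cannot increase the expected conditional variance. Gamma–Poisson conjugacy therefore gives

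$$\mathbb E_z[\mathrm{Var}_z(W_z\mid\mathcal F)]\ge\frac b{1+t}.$$

Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F$, and let $\mathcal E'$ be the event $\mathcal E$ for $W'$. Put $\eta=\Pr_z(\mathcal E\mid\mathcal F)$. For any $\mathcal F$-measurable $\delta_z$,

$$\begin{aligned}\mathbb E_z[(\delta_z-W_z)^2\mathbb 1_{\mathcal E}\mid\mathcal F]&\ge\eta^2\,\mathrm{Var}_z(W_z\mid\mathcal F,\mathcal E)\\&=\tfrac12\,\mathbb E_z[(W_z-W_z')^2\mathbb 1_{\mathcal E\cap\mathcal E'}\mid\mathcal F]\\&\ge\mathrm{Var}_z(W_z\mid\mathcal F)-\mathbb E_z[(W_z-W_z')^2\mathbb 1_{\mathcal E^c}\mid\mathcal F].\end{aligned}$$

We have $\mathbb E_z[(W_z-W_z')^4]\le16(3b^2+6b)\le Cb^2/\varepsilon^2$. Also $\Pr_z(\mathcal E^c)\le C\varepsilon^{10}$, because $\beta/W_z\le2/\varepsilon$. By the Cauchy–Schwarz inequality, the subtracted term has mean at most $Cb\varepsilon^4\le\varepsilon^2b/(1+t)$. Summing over $z$,

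$$\frac1{D\mu}\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_z\frac{(\delta_z-W_z)^2}{W_z}\Big]\ge(1-\varepsilon^2)B,\tag{9}$$

where

$$B\triangleq\frac{b}{\beta\mu(1+t)}=\frac1{1+(1+\varepsilon)^2\lambda}.$$

*Step 4: Normalization.* For a constant $\gamma>0$, choose $\delta_z=D\mu Q(z)/\gamma$. Since $Q$ sums to one,

$$\frac1{D\mu}\sum_z\frac{(\delta_z-W_z)^2}{W_z}=\frac{\chi^2(P,Q)+(\gamma A-1)^2}{\gamma^2A}.$$

On $\mathcal E$ we have $A\ge1-\varepsilon^2$. Moreover, $\mathbb E[A]=1$ and $\mathrm{Var}(A)\le C/(D\mu)\le\varepsilon^2B$. Thus (9) implies

$$R\ge\gamma^2B'-(\gamma-1)^2,\qquad B'\triangleq(1-3\varepsilon^2)B .$$

Taking $\gamma=1/(1-B')$ gives $R\ge(1/B'-1)^{-1}$. Finally, $\lambda\ge\varepsilon$ implies $1/B'-1\le(1+C\varepsilon)\lambda$. This proves (ii).

For the last assertion of Theorem 7, note that $d_{\mathcal G}\le3m^2\max_jD_{F_j}\le3\omega^2D$ and $\psi\ge\frac12\min\{\rho,D/n\}$. The hypotheses thus give $d_{\mathcal G}/n=o(\min\{1,\psi\})$, and the bounds in (i) and (ii) are both $(1+o(1))\psi$. ∎

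### D. Proofs of Theorem 4 and Corollary 5

The conditional structure is decomposable with $m=k+1$: place the label first and make it the only parent of each modality. Every ratio $D_{F_j}/D$ is then at most $\min\{d/D,\,2^{1-k}\}$. Hence

$$\omega\le(k+1)^2\,2^{(1-k)/6}(d/D)^{1/3}\le C(d/D)^{1/3},$$

and Theorem 7(ii) gives the second bound in (4).

For the first bound, take $P=P^{(\mathrm M)}$ with uniform $P_Y$, and draw each $P_{X_j|Y=y}$ independently and uniformly from its simplex. Let $N_j(x_j,y)$ be the count of $(x_j,y)$. Dirichlet conjugacy gives

$$g(z)\triangleq\frac1{\mathbb E[1/P(z)\mid\text{samples}]}=\frac1{|\mathcal Y|}\prod_j\frac{N_j(x_j,y)}{n_y+d_j-1},$$

with $1/\infty=0$. Put $e=\sum_j(d_j-1)$. By concavity,

$$\sum_zg(z)=\frac1{|\mathcal Y|}\sum_y\prod_j\frac{n_y}{n_y+d_j-1}\le\frac1{|\mathcal Y|}\sum_y\frac{n_y}{n_y+e}\le\frac n{n+|\mathcal Y|e}.$$

By the Cauchy–Schwarz inequality, any estimate has posterior expected loss at least $1/\sum_zg(z)-1\ge|\mathcal Y|e/n=(d-k|\mathcal Y|)/n$. This proves Theorem 4.

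If $n\ge2d$, the right side of (3) is at most $4\psi+6d/n$. For the lower bound, (4) always gives $R_n(\rho)\ge d/(2n)$. If $C(d/D)^{1/30}\le1/2$, it also gives $R_n(\rho)\ge\psi/2$. Otherwise, $\psi\le D/n\le Cd/n$. This proves the first statement of Corollary 5.

Under the hypothesis of the second statement, $d/D\to0$ and $d/n=o(\min\{1,\psi\})$. So the bounds (3) and (4) are both $(1+o(1))\psi$. ∎

### E. Proof of Proposition 6

The choice $\alpha=0$ has loss $(D-1)/n$ for every $P$. For the reverse inequality, fix $n$ and the alphabets, and let $\eta\to0$. Start from the product distribution in which $X_1=1$ has probability $\eta$, the other values of $X_1$ are equally likely, and all other variables are uniform. Consider the cells

$$z_0=(1,1,1,\dots,1),\qquad z_1=(1,2,1,\dots,1),\qquad z_2=(2,1,1,\dots,1).$$

Move mass from $z_0$ to $z_1$ until $z_0$ has mass $\eta^{3/2}$, and call the result $P$.

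Among the modality–label marginals, only that of $(X_2,Y)$ changes, and it changes by $O(\eta)$. So $P^{(\mathrm M)}$ equals the original distribution up to entrywise factors $1+O(\eta)$. The cell $z_0$ contributes $O(\eta^{1/2})$ to $\Delta(P)$, and the other cells contribute $O(\eta)$. Thus $\Delta(P)\le\rho$ for small $\eta$.

The loss of the plug-in combination equals $(D-1)/n+2\alpha L_1+\alpha^2L_2$, where

$$L_1=\mathbb E\sum_z\frac{(\hat P-P)(\hat P^{(\mathrm M)}-\hat P)}{P},\qquad L_2=\mathbb E\sum_z\frac{(\hat P^{(\mathrm M)}-\hat P)^2}{P}.$$

Since $|\hat P^{(\mathrm M)}-\hat P|\le1$, we have $|L_1|\le2D$. With probability of order $\eta$, the first sample is $z_1$ and all others are $z_2$. On this event, $\hat P(z_0)=0$ and $\hat P^{(\mathrm M)}(z_0)=(n-1)/n^2$. Hence $L_2$ is at least of order $\eta^{-1/2}$, and the minimum loss is at least

$$\frac{D-1}{n}-\frac{4D^2}{L_2}\longrightarrow\frac{D-1}{n}.$$

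If $P_Y$ replaces $\hat P_Y$, the value of $\hat P^{(\mathrm M)}(z_0)$ on that event is divided by $|\mathcal Y|$, and the argument is unchanged. ∎

## V. Conclusion

We determined the order of the minimax $\chi^2$ loss near the conditional dependency structure for all $n\ge2d$, and its leading constant when $d\ll\min\{n,n\rho,D\}$. A linear combination attains these bounds once its structured component is discounted, and the sharp constant extends to decomposable structures under the conditions of Theorem 7. The coefficient $\alpha_\rho$ requires an upper bound $\rho$ on the fitness. We have not determined the leading constant outside the stated regime, in particular when $\rho$ is of order $d/n$ or smaller.
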